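# Reading a Chess Game Is Inherently Sequential

Claude

*Autonomous unpublished manuscript*

## Abstract

Tracking a chess game is a standard test of whether a sequence model maintains state. Merrill, Petty & Sabharwal (2024) proved that the task is $\mathsf{NC}^1$-complete when moves are written as (source, target) pairs, and suggested that standard algebraic notation (SAN), which players actually use, might be easier. *Could it instead be harder?* We show that it is. On the ordinary board, replaying a legal SAN game is already $\mathsf{NC}^1$-complete with two rooks and two kings. On an $m\times m$ board, where source–target notation needs only logarithmic space, SAN is $\mathsf P$-complete. Against a bare king we obtain a trichotomy: the problem is in $\mathsf{AC}^0$ with knights, complete for comparator circuits once rooks are added, and $\mathsf P$-complete once bishops or queens are added. Notation therefore decides which architecture is needed. One linear state-space layer of dimension $m^2$ tracks source–target notation. For SAN, a linear state-space model evaluated by parallel scan needs size $2^{\Omega(m^2)}$ at any depth, while one nonlinear layer of polynomial size suffices.

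## 1 Introduction

Merrill et al. (2024) showed that state-space models (SSMs) such as S4 and Mamba lie in $\mathsf{TC}^0$. Unless $\mathsf{TC}^0=\mathsf{NC}^1$, these models cannot track chess in UCI notation, which gives the source and target of each move. They also described two remedies: input-dependent transition matrices (IDS4) and a nonlinearity in the recurrence (RNN-SSM). Both express every regular language, and IDS4 remains parallelizable.

Their hardness proof depends on the notation. UCI hides *which piece* moved, so the reader must follow pieces through a long permutation. SAN names the piece, and their question (where is the only rook?) becomes trivial. SAN, however, hides *where the piece came from*. The move `Nf3` means "the knight that can reach f3", a description that must be resolved against the current position. *How much computation can resolving these descriptions require?*

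We show that it can require arbitrary polynomial-time computation. Figure 1 gives the basic mechanism: the same SAN move can be correct in several positions and move a different piece in each.

```
c6 d6 e6 f6 g6               c6 d6 e6 f6 g6
R  .  .  R  .    --Rg6-->    R  .  .  .  R
R  .  .  .  .    --Rg6-->    .  .  .  .  R
```
*Figure 1: The move `Rg6` carries the occupancy of f6 to c6 without revealing it.*

We first use this mechanism to compose permutations on the ordinary board with four pieces, the fewest possible (Theorem 3.2). We then show that on larger boards the rule for disambiguating moves can copy a hidden bit, which makes replay $\mathsf P$-complete (Theorem 4.1). Finally, we show that SAN separates the two remedies exponentially (Theorems 5.2 and 5.3). The three common notations thus line up with three kinds of recurrent layer.

| Notation | Example | Replay on $m\times m$ boards | Tracked by one polynomial-size layer of |
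|---|---|---|---|
| Long algebraic | `Ng1-f3` | in $\mathsf{AC}^0$ | a diagonal SSM |
| UCI | `g1f3` | $\mathsf{NC}^1$-hard, in $\mathsf L$ | IDS4 |
| SAN | `Nf3` | **$\mathsf P$-complete** | an RNN-SSM |

These results differ from the classical hardness of generalized chess (Fraenkel & Lichtenstein, 1981), which concerns choosing moves. Here every move is given and is promised to be legal. Closer is the work of Merrill et al. (2026), who separate nonlinear from linear recurrences, conditionally, by simulating stack machines. Zubić et al. (2026) prove size lower bounds for deep SSMs that compose explicit function tables, and we adapt their argument in Section 5. Our contribution is to find such computations in an existing data format. Both SAN (Karvonen, 2024) and UCI (Toshniwal et al., 2022; Walker & Lyons, 2026) are used to study state tracking empirically, but we know of no earlier complexity analysis of SAN.

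## 2 Background

We review the architectures (Section 2.1), the complexity classes (Section 2.2), and the notations (Section 2.3).

### 2.1 Architecture of State-Space Models

Following Merrill et al. (2024), a *linear SSM layer* computes states $\mathbf h_i\in\mathbb R^d$ by
$$\mathbf h_i=\bar{\mathbf A}_i\mathbf h_{i-1}+\bar{\mathbf B}_i\mathbf x_i,$$
where the matrices may depend on the layer input $\mathbf x_i$. The layer is *diagonal* if every $\bar{\mathbf A}_i$ is. In *IDS4*, $\bar{\mathbf A}_i$ is an affine function of $\mathbf x_i$ and $\bar{\mathbf B}$ is fixed. An *RNN-SSM* layer instead computes $\mathbf h_i=\mathrm{sgn}(\bar{\mathbf A}\mathbf h_{i-1}+\bar{\mathbf B}\mathbf x_i)$. A model has $\ell$ layers with position-wise maps between them, and $d$ counts all channels of a layer.

Linear layers are parallelized by a scan (Blelloch, 1990).

**Definition 2.1 (Scan form).** Each dyadic interval of token positions has a *summary*, an affine map stored as $d(d+1)$ numbers of $p$ bits. The summary of $\{i\}$ is computed from $\mathbf x_i$, and that of a longer interval from the summaries of its halves. The state $\mathbf h_i$ is computed from the summaries of $\{i\}$ and of the maximal dyadic intervals partitioning $[1,i-1]$. Any deterministic rounding is allowed.

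### 2.2 Complexity Classes

We use the uniform classes $\mathsf{AC}^0\subseteq\mathsf{TC}^0\subseteq\mathsf{NC}^1\subseteq\mathsf L\subseteq\mathsf{NC}\subseteq\mathsf P$ and three complete problems.

1. Deciding whether a word over $A_5$ multiplies to the identity or to a fixed 5-cycle is $\mathsf{NC}^1$-complete under $\mathsf{AC}^0$ reductions (Barrington, 1989; Barrington et al., 1990).
2. A *comparator circuit* applies gates $(x,y)\leftarrow(x\wedge y,\,x\vee y)$ to Boolean wires with given initial values. The problems logspace-reducible to evaluating one form the class $\mathsf{CC}$. It satisfies $\mathsf{NL}\subseteq\mathsf{CC}\subseteq\mathsf P$ and is conjectured not to lie in $\mathsf{NC}$ (Mayr & Subramanian, 1992; Cook et al., 2014).
3. Evaluating a circuit of NAND gates is $\mathsf P$-complete under logspace reductions (Ladner, 1975).

### 2.3 Chess Notation

We play on an $m\times m$ board, whose columns are *files* and whose rows are *ranks*. Each side has one king and any number of queens, rooks, bishops and knights (`K`, `Q`, `R`, `B`, `N`). We omit pawns and castling, so our lower bounds also hold when they are allowed. Like Merrill et al. (2024), we ignore draws, except in Section 4.4.

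Long algebraic notation gives the piece, source and target of a move. UCI gives the source and target. SAN (Edwards, 1994) gives the piece, a *hint*, and the target, with marks for capture, check and mate. The *candidates* for a move are the pieces of the mover's kind and color that can legally move to the target. The hint is the first of the following that singles out the mover among the candidates: nothing, its file, its rank, or both. We follow this rule strictly, so redundant hints are forbidden.

The *state-tracking problem* for a notation is:

- **Input:** A position listed square by square, the transcript of a legal game from it, a square $q$, and a kind and color of piece.
- **Output:** Whether such a piece stands on $q$ at the end.

Legality is a promise, so none of our hardness comes from detecting illegal moves.

**Proposition 2.2.** *State tracking is in $\mathsf{AC}^0$ for long algebraic notation and in $\mathsf L$ for UCI.*

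*Proof.* In long algebraic notation, the last move mentioning $q$ determines its content. If there is none, the starting position does. In UCI, this rule determines whether $q$ is occupied. If it is, follow the occupant backward from target to source until the starting position identifies it. This requires storing one square and one move index. ∎

## 3 State Tracking in Standard Notation

To compute with SAN, we need transcripts that are correct in many positions at once. We first describe the moves that have this property and then use them to encode $A_5$.

### 3.1 Moves as Operations on Hidden Bits

Throughout Sections 3 and 4, Black has only a king, so White is never pinned or in check. Fix a sliding piece $X\in\{\mathtt R,\mathtt B,\mathtt Q\}$.

A *scene* is a family of positions, called *worlds*, that differ only in the placement of White's $X$s. The *value* of a square is the Boolean function that says in which worlds it holds an $X$. A SAN string is *common* if it is the transcript of a legal game in every world. A common string takes one scene to another.

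**Lemma 3.1.** *Let $t$ be empty in every world. Let $s_1,\dots,s_r$ lie in this order on a ray from $t$ along which $X$ moves, with values $x_1,\dots,x_r$, where $x_r=1$. Suppose that in every world:*

1. *the segment from $t$ to $s_r$ holds nothing except $X$s on the squares $s_i$;*
2. *no $X$ attacks $t$ along another ray.*

*Then $Xt$ is a correct SAN move in every world, up to its check mark. Afterward, $t$ has value $1$ and $s_i$ has value $x_i\wedge(x_1\vee\dots\vee x_{i-1})$.*

*Proof.* The first $X$ on the ray exists because $x_r=1$. It is the only candidate, so the hint is empty. An $X$ on $s_i$ stays exactly when another precedes it. ∎

We use three cases.

| Name | Values of $s_1,\dots,s_r$ before | After |
|---|---|---|
| step | $1$ | $0$ |
| pull | $x,\ 1$ | $0,\ x$ |
| compare | $x,\ y,\ 1$ | $0,\ x\wedge y,\ x\vee y$ |

The difficulty is condition 2. If a second $X$ attacks $t$ in only some worlds, only those worlds require a hint, and the string is no longer common. We prevent this by placing a king or knight in the way as a *screen*.

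### 3.2 Encoding $A_5$ with Two Rooks

**Theorem 3.2.** *On the $8\times8$ board, SAN state tracking is $\mathsf{NC}^1$-complete under $\mathsf{AC}^0$ reductions, even for a king and two rooks against a king. With at most three pieces on the board, it is in $\mathsf{AC}^0$.*

*Proof.* A finite automaton can replay the game, so the problem is in $\mathsf{NC}^1$. With at most three pieces, each is unique in kind and color. It stands where it last moved, or where it started if it never moved, unless another piece has since landed there. This is an $\mathsf{AC}^0$ condition.

For hardness, the idea is to let a rook on a known square permute five possible locations of the other rook.

**Initial Scene.** The kings are on a1 (White) and h8 (Black), and one rook is on d4. The other rook is on b3, b5, c2, e2 or f6, according to the world. At any time, call the square of value 1 the *runner* and the five squares of nonconstant value the *ghosts*.

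**Rook Moves.** Before each move below, White's king walks to the square shown. The last column follows the ghosts that start on c2, e2 and f6, in that order. Rows with an entry there are pulls, and the others are steps.

| # | King | Move | Ghosts afterward |
|---|---|---|---|
| 1 | c3 | `Rc4` | |
| 2 | d6 | `Rc6` | |
| 3 | a1 | `Rg6` | c2, e2, **c6** |
| 4 | a1 | `Rg4` | |
| 5 | e3 | `Re4` | |
| 6 | d6 | `Re6` | |
| 7 | a1 | `Re1` | c2, **e6**, c6 |
| 8 | e5 | `Re4` | |
| 9 | d2 | `Re2` | |
| 10 | a1 | `Ra2` | **e2**, e6, c6 |
| 11 | a1 | `Ra4` | |
| 12 | c5 | `Rc4` | |
| 13 | d2 | `Rc2` | |
| 14 | a1 | `Rc7` | e2, e6, **c2** |
| 15 | c3 | `Rc4` | |
| 16 | d6 | `Rc6` | |
| 17 | a1 | `Rf6` | e2, **c6**, c2 |
| 18 | a1 | `Ra6` | e2, **f6**, c2 |
| 19 | a1 | `Ra4` | |
| 20 | a1 | `Rd4` | |

No target shares a rank or file with b3 or b5. In each row, every ghost on the target's rank or file is being pulled, lies behind the runner, or is screened by the king. Hence Lemma 3.1 applies to every row.

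The sequence restores the king and the runner, and permutes the ghosts by the cycle $(\text{c2 e2 f6})$. Its reflection in the diagonal a1–h8 gives the cycle $(\text{b3 b5 f6})$. Two 3-cycles sharing exactly one point generate $A_5$.

**White's King.** The king stays in the block a1–f6 and avoids the runner and the ghosts. At no stage do two of these six squares share a side. A path of horizontal and vertical steps in the block can therefore detour around each of them, using diagonal steps between its side neighbors. So every required walk exists and is the same in all worlds.

**Black's Replies.** From h8, Black moves to h7 if the runner is on the g-file, and to g8 otherwise. On the next turn, Black returns to h8.

A king or rook in a1–f6 attacks none of these three squares. The ghosts stay in that block, and the runner avoids g7, the h-file and the eighth rank. The replies are therefore legal. Only the rook on the runner's square can give check, so check marks agree in all worlds.

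**The Reduction.** For each $g\in A_5$, concatenate copies of the two sequences to obtain White moves realizing $g$. Pad these to a common even length with the king tours a1–b1–a1 and a1–b1–b2–a1, and insert Black's replies. The resulting string $W(g)$ is common and returns both kings to their starting squares.

Map $g_1\cdots g_n$ to $W(g_1)\cdots W(g_n)$, starting with the second rook on f6. A rook ends on f6 if the product is the identity, and none does if it is a 5-cycle. Each letter is replaced by a block of fixed length, so the reduction is in $\mathsf{AC}^0$. ∎

In UCI, this question is in $\mathsf{AC}^0$, since it asks only whether f6 is occupied. Together with the games of Merrill et al. (2024), this shows that each notation has hard instances that are easy in the other.

## 4 Standard Notation Can Simulate Circuits

We now let the board grow. For $S\subseteq\{\mathtt R,\mathtt B,\mathtt Q\}$, let $\mathrm{SAN}[S]$ be SAN state tracking when Black has a bare king and White has a king, knights, and pieces of the kinds in $S$.

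**Theorem 4.1 (Trichotomy).** *With completeness under logspace reductions:*

1. *$\mathrm{SAN}[\emptyset]$ is in $\mathsf{AC}^0$;*
2. *$\mathrm{SAN}[\{\mathtt R\}]$ is $\mathsf{CC}$-complete;*
3. *$\mathrm{SAN}[S]$ is $\mathsf P$-complete if $S$ contains $\mathtt B$ or $\mathtt Q$, as is unrestricted SAN state tracking.*

We first show that values can be moved freely, so that each piece's power is determined by the gates it supports.

### 4.1 Moving Values on a Large Board

Let $(e_1,e_2)$ be $((1,0),(0,1))$ if $X=\mathtt R$, and $((1,1),(1,-1))$ otherwise. With the origin at the center of the board, define the *site* $[i,j]$ to be the square $4(ie_1+je_2)$. We use sites with $-4\le i,j\le 4w+4$, for a parameter $w\geq 3$.

A *cell* is a site with $i,j\in\{0,4,\dots,4w\}$. The cells with $i=0$ or $j=0$ form the *bench*, which we keep empty between gates. One other cell is reserved for a runner of value 1. White has seven knights.

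**Lemma 4.2.** *On any board of side at least $Cw$, for an absolute constant $C$, there are home squares for the kings and knights such that common strings can perform any sequence of the following operations.*

1. ***Screen.** If every $X$ is on a site, block all rays from a given site except one or two chosen rays, leaving those free of knights.*
2. ***Transfer.** If every $X$ is on a cell, move the value of a cell other than the runner's to a cell of value $0$, leaving all other values unchanged.*
3. ***Reset.** Return the kings and knights home.*

*Each string is computable in space $O(\log w)$. Black answers every move by alternating between two squares that are attacked neither by the knights nor from any site.*

The proof is in Appendix A. In particular, we can compare any two stored values $x,y$ using a spare value 1. Transfer $x,y,1$ to $[4,0],[8,0],[12,0]$, screen the other rays from $t=[0,0]$, and play $Xt$. By Lemma 3.1, this produces $x\wedge y$ and $x\vee y$ and leaves the spare on $t$. All three can then be transferred off the bench.

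### 4.2 Knights Are in $\mathsf{AC}^0$ and Rooks Are $\mathsf{CC}$-Complete

*Proof of Theorem 4.1, part 1.* A king stands on the target of its last move, or on its starting square if it has not moved.

Consider a knight move to $t$. Let $U$ be the set of squares that are a knight's leap from $t$ and agree with the hint. Exactly one square of $U$ holds a knight before the move, so none does afterward. The move therefore writes "no knight" to $U$ and "knight" to $t$, whatever the position was. A move by Black writes "no knight" to its target. Whether $q$ holds a knight is determined by the last write to $q$, or by the starting position if there is none. This is computable in $\mathsf{AC}^0$. ∎

*Proof of Theorem 4.1, part 2.* For hardness, give each wire of a comparator circuit a cell, holding a rook exactly when the wire starts at 1. Add one spare rook. Simulate each gate as in Section 4.1, and query the output wire's cell.

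For membership, the proof of part 1 still locates the kings and knights at all times. We build a comparator circuit with one wire per square, indicating a rook. A wire can be set to 0 or 1 by comparing it with a fresh constant wire.

We can also *pop* a list of wires $q_1,q_2,\dots$, meaning that we clear its first 1, if there is one. Take a fresh wire $z=0$ and apply $(q_i,z)\leftarrow(q_i\wedge z,\,q_i\vee z)$ in order. The first 1 passes into $z$, and later gates change nothing.

For a rook move to $t$, cut each of the four rays from $t$ at its first king or knight. There are four cases.

- **No hint.** Exactly one ray contains a rook. Pop all four.
- **The hint is the file of $t$.** Exactly one vertical ray contains a rook. Pop both.
- **The hint is another file.** The source is where that file meets the rank of $t$. Clear it.
- **The hint includes a rank.** Two candidates share the mover's file, which must then be the file of $t$. This determines the source. Clear it.

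In each case, then set $t$ to 1. For a move by Black, clear its target. The circuit tracks the rooks and can be written in logarithmic space. ∎

### 4.3 Bishops and Queens Are $\mathsf P$-Complete

Comparator circuits lack a gate that copies a bit. Diagonal movement supplies one, because two diagonal rays from a square can cross the same file. A file hint then selects whichever of two pieces is not blocked.

As in the usual dual-rail encoding, a *bit* $x$ is a pair of cells with values $x$ and $\neg x$. Exchanging the two values negates the bit.

**Lemma 4.3.** *Let $X\in\{\mathtt B,\mathtt Q\}$. Common strings can erase a bit, producing a spare value 1. Given two spares, they can copy a bit, using up one spare.*

*Proof.* Let $t=[0,0]$. Transfer $x$ to $[4,0]$ and $\neg x$ to $[0,4]$.

To erase, screen all rays from $t$ except the two bench rays. In each world exactly one $X$ attacks $t$. The move $Xt$ is therefore common. It empties both cells and gives $t$ value 1.

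To copy, also transfer spares to $[8,0]$ and $[0,8]$ before screening. The arrangement is:

```
file:    0       16       32
                           1      [8,0]
                  x               [4,0]
         t
                 ¬x               [0,4]
                           1      [0,8]
```

If $x=1$, the candidates are on $[4,0]$ and $[0,8]$. If $x=0$, they are on $[0,4]$ and $[8,0]$. In either case there are two candidates, and exactly one is on file 32. Moving it to $t$ is written "$X$, file 32, $t$" in every world.

The spare that was blocked stays behind. Thus $[8,0]$ now has value $x$, $[0,8]$ has value $\neg x$, and $t$ has value 1. The original bit is unchanged. ∎

**Lemma 4.4 (Register machine).** *Let $X\in\{\mathtt B,\mathtt Q\}$. On any board of side at least $C'\sqrt b$, for an absolute constant $C'$, there are positions $P_a$, for $a\in\{0,1\}^b$, such that:*

1. *each register $a_i$ indicates whether a fixed square holds an $X$ in $P_a$;*
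2. *each instruction $a_k\leftarrow\mathrm{NAND}(a_i,a_j)$ has one SAN string that takes every $P_a$ legally to $P_{a'}$, where $a'$ is the result of the instruction.*

*These strings have length $\mathrm{poly}(b)$, divisible by four, and are computable in space $O(\log b)$.*

*Proof.* Take $w=O(\sqrt b)$. In $P_a$, fixed cells store the $b$ bits, three spares and the runner. The kings and knights are at home, and White is to move.

Copy the bits $x=a_i$ and $y=a_j$, which leaves one spare. On the copies, compare $x$ with $y$ and $\neg x$ with $\neg y$. By De Morgan's laws, the four results form the bits $x\wedge y$ and $x\vee y$. Erase $x\vee y$ and the old bit $a_k$, which restores three spares.

Transfer $x\wedge y$ to the cells of $a_k$ with its two values exchanged. Return the spares to their cells and reset. Black's king is home only after an even number of replies, so the length is divisible by four. We used a bounded number of operations from Lemmas 4.2 and 4.3, which gives the space and length bounds. ∎

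*Proof of Theorem 4.1, part 3.* Any game can be replayed in polynomial time. For hardness, give each input and gate of a NAND circuit a register. Start from the position encoding the inputs, concatenate the strings for the gates in topological order, and query the output register's square. ∎

### 4.4 Discussion

Iterated products of rational matrices are in $\mathsf{NC}^2$ (Cook, 1985), so a linear layer of polynomial size can be evaluated exactly in $\mathsf{NC}$. With Proposition 2.2, this gives:

**Corollary 4.5.** *Assume $\mathsf{NC}\ne\mathsf P$. Then SAN cannot be translated into UCI in $\mathsf{NC}$. Nor can it be tracked by a uniform family of linear SSMs with polylogarithmic depth, polynomial dimension and precision, and position-wise maps in $\mathsf{NC}$, evaluated exactly or by a scan whose arithmetic is in $\mathsf{NC}$.*

The hardness in Theorem 4.1 also survives the repetition and fifty-move rules. Suppose White's play has coordinates in $[-\rho,\rho]$. Enlarge the board, start Black's king at $(5\rho,2\rho)$, and place a row of extra white knights directly to its right, one for each of Black's turns. No line or leap from White's playing area reaches this row, and knights on one rank do not protect each other. Black can therefore capture on every turn, while White's moves are unchanged.

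## 5 Which Extensions of SSMs Can Read Chess?

We now compare the two extensions of Merrill et al. (2024) without complexity assumptions. A model reads one-hot tokens: a beginning-of-string symbol, one set-up token per square, and then one token per move, marked with its color. It *tracks* a notation if, after each move, its output determines the current position.

### 5.1 Via Input-Dependent Transition Matrices

**Proposition 5.1.** *With $d=m^2$ and constant precision, one diagonal layer tracks long algebraic notation and one IDS4 layer tracks UCI.*

*Proof.* Let coordinate $q$ hold a code in $\{0,\dots,10\}$ for the content of square $q$, with 0 for empty. Set-up tokens add the initial codes. A long algebraic move from $s$ to $t$ zeroes both coordinates and adds the named piece's code to $t$. A UCI move applies the linear map $(h_s,h_t)\leftarrow(0,h_s)$. Products of these matrices have at most one nonzero entry per row, equal to 1, so the scan is exact. ∎

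No comparable construction exists for SAN. The proof combines Lemma 4.4 with the block-summary idea of Zubić et al. (2026) and a standard pointer-chasing adversary (cf. Nisan & Wigderson, 1993).

**Theorem 5.2.** *There is $c>0$ such that the following holds for all large $m$, with $M=2^{\lfloor cm^2\rfloor}$. If a linear SSM in scan form tracks SAN on the $m\times m$ board for games of up to $M^3$ moves, then*
$$\ell\, d(d+1)\,p>M/2 .$$
*Its transition matrices and position-wise maps may be arbitrary.*

*Proof.* Let $\kappa=\log_2M$ and $\beta=d(d+1)p$. Suppose $\ell\beta\le M/2$.

**The Games.** Any function $f$ from $\{0,1\}^\kappa$ to itself can be applied in place to $\kappa$ registers: evaluate a disjunctive normal form for each output bit, then copy the outputs back. This takes $2\kappa+O(1)$ registers and $M\,\mathrm{poly}(\kappa)$ instructions. For small $c$, Lemma 4.4 turns the program into a SAN string $W(f)$.

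Divide the token positions into blocks $0,1,2,\dots$ of length $T$, a sufficiently large power of two of size $M\,\mathrm{poly}(m)$. Block 0 sets up the position with all registers zero. For $1\le j\le\ell+1$, place $W(f_j)$ as early as possible in block $j$. Fill all gaps with the four-move cycle in which both kings step out and back. Since $T$ and the lengths of the $W(f_j)$ are divisible by four, the tokens in block $j$ depend only on $f_j$.

End the game with the first token of block $\ell+2$, which is a fixed king move. The game has at most $M^3$ moves. Its final position determines $v_{\ell+1}$, where $v_0=0$ and $v_j=f_j(v_{j-1})$.

**The Adversary.** Call a point $v$ *free* for a set $F$ of functions if $\{f(v):f\in F\}$ has more than $M/2$ elements. If $u$ points are not free, then $|F|\le 2^{-u}M^M$. So a set of density at least $2^{-s}$ has at most $s$ points that are not free.

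For $r=0,\dots,\ell$, we fix $f_1,\dots,f_r$ and choose sets $F_{r+1},\dots,F_{\ell+1}$ such that:

1. each $F_j$ has density at least $2^{-r\beta}$;
2. the summaries of blocks $0,\dots,\ell+1$ in layers $1,\dots,r$ are the same for all choices $f_j\in F_j$;
3. $v_r$ is free for $F_{r+1}$.

For $r=0$, take all functions. Suppose the conditions hold for some $r<\ell$. By Definition 2.1, earlier blocks affect block $j$ only through their summaries. By condition 2 and induction over layers, the input to layer $r+1$ on block $j$ depends only on $f_j$. Hence so does the block's $\beta$-bit summary in that layer.

For each $j\ge r+2$, restrict $F_j$ to the functions giving the most common summary. Now at most $(r+1)\beta\le M/2$ points are not free for $F_{r+2}$. By condition 3, some $f_{r+1}\in F_{r+1}$ sends $v_r$ to a free point. Fixing this function establishes the conditions for $r+1$.

At $r=\ell$, these block summaries are fixed in every layer, so the output on the last token is fixed. But $v_{\ell+1}$ still takes more than one value, a contradiction. ∎

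The exponent is optimal up to a constant. There are $2^{O(m^2)}$ positions, so the automaton simulation of Merrill et al. (2024, Theorem 5.2) tracks SAN with one IDS4 layer of that dimension. Additional layers can therefore improve only polynomially on giving every chess position its own coordinate.

### 5.2 Via Nonlinearities

**Theorem 5.3.** *One RNN-SSM layer of dimension $\mathrm{poly}(m)$ tracks SAN on the $m\times m$ board, for games of any length and with any pieces on both sides.*

*Proof.* Fix a move token $\sigma$ with target $t$. The *view* of a position records:

- the square $u$ of the mover's king;
- the contents of the squares a knight's leap from $u$ or $t$;
- the contents of each ray from $u$ or $t$, through its second piece or to the edge of the board.

There are $\mathrm{poly}(m)$ views, and each position has exactly one. Each view is a conjunction of facts of the form "$q$ has content $\gamma$", where $\gamma$ is a piece or "empty".

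The view determines the source of $\sigma$. For a king move, the source is $u$. Otherwise, the view shows which pieces can reach $t$. It also shows whether each such move would leave $u$ attacked, since a move vacates only one square. So it determines the candidates, and the hint selects one.

Create a unit for each tuple $(\sigma,V,q,\gamma)$. It should fire exactly when the current token is $\sigma$, the previous position had view $V$, and $q$ now has content $\gamma$. Inductively, the indicator that $q$ has content $\gamma$ is the number of firing units of the form $(\cdot,\cdot,q,\gamma)$. This is an affine function of the state.

If $q$ is neither source nor target, the firing condition is the conjunction of the token indicator, the facts in $V$, and "$q$ had content $\gamma$". Otherwise $\sigma$ and $V$ determine the new content of $q$, so we drop the last conjunct or keep the unit off. A conjunction of $r$ indicators holds when their sum exceeds $r-\tfrac12$, so one sign unit computes it. Constants are absorbed into $\bar{\mathbf B}$ because inputs are one-hot.

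Set-up tokens are handled in the same way, with an empty view. The beginning-of-string symbol has its own units and uses large input weights to initialize an empty board. ∎

### 5.3 Discussion

IDS4 and the RNN-SSM both express every regular language, but on SAN their sizes differ exponentially. Theorem 5.2 uses only the length of the scan summaries, so no other parameterization of the transition matrix avoids it.

Our results have three limits. They concern worst-case games, which do not resemble human play. The exponential gap is asymptotic in $m$ and gives no useful size bound at $m=8$. Finally, Theorem 5.2 concerns parallel evaluation. It does not cover token-by-token evaluation with rounding after each update, which is itself a nonlinear recurrence.

## 6 Conclusion

Standard chess notation omits whatever a reader can recover from the position, and recovering it is as hard as evaluating a circuit. Two rooks suffice to compose permutations on the ordinary board. On larger boards, rooks implement comparator circuits, and bishops or queens implement all circuits. The same games can be tracked by one small diagonal layer when each move names its piece, source and target.

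Converting games from SAN to UCI before training can therefore remove a $\mathsf P$-complete part of the task. Evaluating models on the same games in all three notations would test diagonal, linear and nonlinear state tracking while holding the underlying world fixed.

## Impact Statement

This work is theoretical. It may inform the design of state-tracking benchmarks, and we foresee no direct societal risks.

## References

Barrington, D. A. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *JCSS*, 1989.

Barrington, D. A. M., Immerman, N., and Straubing, H. On uniformity within NC¹. *JCSS*, 1990.

Blelloch, G. E. Prefix sums and their applications. Technical report, Carnegie Mellon University, 1990.

Cook, S. A. A taxonomy of problems with fast parallel algorithms. *Information and Control*, 1985.

Cook, S. A., Filmus, Y., and Lê, D. T. M. The complexity of the comparator circuit value problem. *ACM Transactions on Computation Theory*, 2014.

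Edwards, S. J. Portable Game Notation specification and implementation guide, 1994.

Fraenkel, A. S. and Lichtenstein, D. Computing a perfect strategy for n×n chess requires time exponential in n. *Journal of Combinatorial Theory A*, 1981.

Karvonen, A. Emergent world models and latent variable estimation in chess-playing language models. *COLM*, 2024.

Ladner, R. E. The circuit value problem is log space complete for P. *SIGACT News*, 1975.

Mayr, E. W. and Subramanian, A. The complexity of circuit value and network stability. *JCSS*, 1992.

Merrill, W., Petty, J., and Sabharwal, A. The illusion of state in state-space models. *ICML*, 2024. arXiv:2404.08819.

Merrill, W., Jiang, H., Li, Y., Lin, A., and Sabharwal, A. Why are linear RNNs more parallelizable? *ICML*, 2026. arXiv:2603.03612.

Nisan, N. and Wigderson, A. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.

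Reingold, O. Undirected connectivity in log-space. *JACM*, 2008.

Toshniwal, S., Wiseman, S., Livescu, K., and Gimpel, K. Chess as a testbed for language model state tracking. *AAAI*, 2022.

Walker, B. and Lyons, T. Chess-World-Model: A 10M-game benchmark for exact state tracking from chess move sequences. arXiv:2605.30100, 2026.

Zubić, N., Li, Q., Wang, Y., and Scaramuzza, D. On the expressive power and limitations of multi-layer SSMs. *TMLR*, 2026. arXiv:2604.14501.

## A Proof of Lemma 4.2

Every site lies in $4\mathbb Z^2$. Call a square *open* if it does not. Let $Z$ be a square box of side $O(w)$ containing every square within two king steps of a site, and let $Z^+$ be $Z$ enlarged by three squares on each side. Choose a multiple of four $\rho=O(w)$ with $Z^+\subseteq[-\rho,\rho]^2$. The knights start on open squares of $Z$ and stay on open squares of $Z^+$.

**Kings.** Black's king alternates between $(\rho+5,2)$ and $(\rho+6,1)$. For both squares, neither coordinate, nor their sum, nor their difference is divisible by four. So neither square shares a rank, file or diagonal with a site. Both are beyond the knights' reach.

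White's king starts at $(-\rho-5,0)$ and stays within one step of it. It can spend two or three moves on a closed tour. No move gives check or captures.

**Screening.** The open squares of $Z$ are connected by unit horizontal and vertical steps, since each lies on an entirely open rank or file. A knight can travel between open squares $q$ and $q+(1,0)$ by either of the routes
$$q,\quad q+(2,1),\quad q+(0,2),\quad q+(1,0),$$
$$q,\quad q+(1,2),\quad q+(3,1),\quad q+(1,0).$$
The four intermediate squares are distinct modulo four, so at least one route is entirely open. Vertical steps are symmetric. Hence the open squares of $Z$ lie in one component of the knight graph on the open squares of $Z^+$.

Identical tokens on a connected graph can be rearranged arbitrarily. To vacate a vertex $u$ and fill an empty vertex $v$, take a path from $u$ to $v$. Move the last token on the path to $v$, the previous token to the vertex just vacated, and so on.

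The graph of placements of seven knights is undirected and has $\mathrm{poly}(w)$ vertices. A path between two placements can therefore be found in space $O(\log w)$ (Reingold, 2008). The knight moves are common, because open squares never hold an $X$ and the hints depend only on the knights.

To screen a site $t$, put knights on all its neighbors except those on the chosen rays. If two rays are chosen, put the seventh knight on $t+(1,2)$, which lies on no ray from $t$.

**Resetting.** Bring the knights home in the same way. If Black's king is not home, add a three-move tour by White's king.

**Transferring.** Any two points of $\mathbb Z^2$ are joined by a grid path that has no interior point in $2\mathbb Z^2$ and stays within one unit of their bounding box. Indeed, step from each endpoint to a nearest point with both coordinates odd, and join those two points along odd lines.

Call $[i,j]$ *even* if $i$ and $j$ are both even. Apply this fact to the grid of even sites, in which the cells lie on the doubled sublattice. It gives a path from the given cell to its destination with no other cell on it. We move the value along this path one edge at a time.

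Suppose the value is on the even site $s$ and the next is $s+2\delta$, where $\delta$ is a unit step of the site grid. Apart from the runner, every $X$ is on an even site. Applying the same fact to the grid of all sites gives the runner a path of empty sites to $s+2\delta$. It follows this path by steps, and we screen each target first.

Now screen the empty site $s-\delta$, leaving only the ray through $s$ open, and play $X$ to it. By Lemma 3.1, this pulls the value from $s$ to $s+2\delta$ and leaves the runner on $s-\delta$.

After the last edge, the runner returns to its cell in the same way. The value stays on sites with indices in $[-2,4w+2]$, and the runner on sites with indices in $[-4,4w+4]$. The procedure stores a bounded number of coordinates and calls the screening routine, so it runs in space $O(\log w)$. ∎
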